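# A dichotomy for the number of stable periodic trajectories of nonlinear systems with discontinuous inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real analytic control-affine systems in $\mathbb R^n$ with bounded measurable inputs are considered. We assume that the unforced system has an exponentially stable equilibrium with controllable linearization, and that this equilibrium attracts the compact closure of its reachable set. For $n\ge2$ we also impose a generic Lie bracket condition. Then exactly one of two alternatives holds. Either the number of asymptotically stable periodic solutions starting in any given compact part of the reachable set is bounded independently of the input and the period, or bang-bang inputs produce arbitrarily many exponentially stable periodic solutions. The second alternative occurs if and only if some reachable periodic solution is linearly unstable without a positive leading multiplier, or is neutral with positive Schwarzian derivative. The method is applied to an adiabatic reactor with a first-order reaction, in the exponential approximation. This reactor has at most three periodic responses if its dimensionless adiabatic temperature rise is at most $9/2$. Above this value there is no bound, provided that the inlet temperature range covers the hysteresis interval.

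**Novelty statement.**

- A necessary and sufficient condition, in any dimension and under assumptions (A1)–(A2) below, for a uniform bound on the number of stable periodic responses on compact parts of the reachable set
- In the bounded case, one finite set of initial states from which simple iteration finds all these responses, for every input and period
- A sharp threshold between three and arbitrarily many periodic regimes of an adiabatic reactor model

## 1 Introduction

Periodic operation can improve the yield of chemical reactors, and the relevant controls are typically bang-bang [3]. To design such an operation, one needs to know which periodic regimes a given input produces. Zuyev and Benner [1] raised the problem of characterizing the periodic trajectories of a nonlinear system with discontinuous inputs. They proved existence, uniqueness and convergence of iterative schemes when the nonlinearity is dominated by the linear part. Contraction conditions also give a single periodic response [2, 4]. Such conditions cannot simply be dropped: a globally exponentially stable system may fail to entrain [5], and forced reactors can behave chaotically in simulations [6].

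This paper studies what happens beyond uniqueness for the problem

$$\dot x=f(x)+\sum_{i=1}^m u_i(t)\,b_i(x),\qquad x(\tau)=x(0),\qquad x\in D\subset\mathbb R^n,\quad u(t)\in U. \tag{1.1}$$

*For which systems is the number of stable solutions of (1.1) bounded, uniformly in the input $u$ and the period $\tau$?*

Earlier work on this question mostly concerns scalar equations. A cubic equation whose leading coefficient has a fixed sign has at most three periodic solutions [7]. For polynomial equations with arbitrary periodic coefficients there is no bound [8]. For $\dot x=f(x)+u(t)$, examples with five, six and seven periodic solutions appear in [10], [9] and [11], respectively. We know of no earlier necessary and sufficient condition for a uniform bound, even for $n=1$.

The closest results are those of Asaoka, Shinohara and Turaev [12, 13]. They consider semigroups of interval maps, and partially hyperbolic diffeomorphisms with one central direction. Assuming a blender and sign conditions on nonlinearities and Schwarzian derivatives, they create arbitrarily many periodic points by perturbing the maps. They also show by examples that sign conditions can be needed. Here the vector fields are fixed and only the input varies. No partial hyperbolicity is assumed, and the converse implication is proved in every dimension.

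Several ideas are borrowed. The role of the Schwarzian derivative in linearizing coordinates comes from [12], and the minimum principle is Singer's [14]. Rescaling to maps of rank one is familiar from homoclinic bifurcations [15]. Extracting flows from rescaled compositions is familiar from the theory of pseudogroups [16].

Section 2 states the main result. Section 3 associates a family of scalar functions with the system, and Section 4 shows that this family decides the question. A chemical reactor is treated in Section 5, and conclusions are drawn in Section 6. Two technical lemmas are proved in the Appendix.

*Notations.* The fields $f,b_1,\dots,b_m$ are real analytic in a domain $D\ni0$, and $f(0)=0$. The set $U\subset\mathbb R^m$ is a compact convex polytope with $0$ in its interior. Measurable $U$-valued inputs are *admissible*. Piecewise constant inputs with values at the vertices of $U$ are *bang-bang*. Solutions are understood in the sense of Carathéodory. We put $A=f'(0)$ and $B=(b_1(0),\dots,b_m(0))$. The flow of $f$ is $\varphi^t$, and $\mathcal R$ is the set of states reachable from $0$.

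A *transition map* is a map $P:x(0)\mapsto x(\tau)$ defined by some $\tau\ge0$ and some admissible input. These maps form a semigroup $\mathcal P$. Periodic solutions correspond to fixed points $z$ of $P$, and their *multipliers* are the eigenvalues of $DP(z)$.

The Schwarzian derivative of a scalar function is $Sg=g'''/g'-\frac32(g''/g')^2$. Where the derivatives are nonzero,

$$S(g_1\circ g_2)=(Sg_1\circ g_2)\,g_2'^2+Sg_2,\qquad \big(|g'|^{-1/2}\big)''=-\tfrac12\,|g'|^{-1/2}\,Sg. \tag{1.2}$$

## 2 Main result

We make two assumptions.

**(A1)** The matrix $A$ is Hurwitz, the pair $(A,B)$ is controllable, and $\overline{\mathcal R}$ is a compact subset of the domain of attraction of $0$ for $\dot x=f(x)$.

**(A2)** Either $n=1$, or every divergence-free polynomial vector field of degree at most two is the second-order Taylor polynomial at $0$ of an element of the Lie algebra generated by $f,b_1,\dots,b_m$.

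A periodic solution is called *neutral* if $1$ is a simple multiplier and all other multipliers lie in the open unit disc. On a center manifold, the period map then has the form $y\mapsto y+ay^2+by^3+o(y^3)$, and we put

$$\sigma=b-a^2 .$$

The number $6\sigma$ is the Schwarzian derivative at the fixed point. By (1.2), its sign does not depend on the coordinate $y$.

**Theorem 2.1.** *Under (A1) and (A2), the following statements are equivalent.*

*(a) For some compact $K\subset\mathcal R$, the number of asymptotically stable $\tau$-periodic solutions with $x(0)\in K$ is unbounded as $\tau$ and the admissible input vary.*

*(b) For every $N$ and every neighborhood $V$ of $0$, there are $\tau>0$ and a bang-bang input having at least $N$ exponentially stable $\tau$-periodic solutions with $x(0)\in V$.*

*(c) For some period and some admissible input, there is a periodic solution in $\mathcal R$ with one of these properties:*

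- *(c1) the largest modulus $\rho$ of its multipliers exceeds $1$, and $\rho$ is not itself a multiplier;*
- *(c2) it is neutral and $\sigma>0$.*

*If these statements fail, then for every compact $K\subset\mathcal R$ there is $r>0$ with the following property. For every $P\in\mathcal P$, the basin of each asymptotically stable fixed point of $P$ in $K$ contains a ball of radius $r$ lying in $\mathcal R$.*

In the last case, fix a finite $r/2$-net of $\mathcal R$. For every input and period, the iterations $x^{(k+1)}=P(x^{(k)})$ started from this net find all stable periodic solutions with $x(0)\in K$. The bound on their number also covers subharmonics, since $P^k\in\mathcal P$.

**Remark 2.1.** Condition (c) can sometimes be verified at a steady state in $\mathcal R$ corresponding to a constant input. Property (c1) holds for small $\tau$ if the eigenvalues with the largest real part are nonreal and lie in the open right half-plane. Property (c2) holds if there is a simple zero eigenvalue, the other eigenvalues have negative real parts, and the center equation $\dot y=a_2y^2+a_3y^3+\cdots$ has $a_3>0$. Indeed, in this case $\sigma=\tau a_3$.

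**Remark 2.2.** Assumption (A2) is generic, even with one input. If $b_1(0)\ne0$, choose coordinates in which $b_1=\partial_1$. The Lie algebra contains the fields $\partial_1^{3j}f$, $j\ge1$, whose second-order Taylor polynomials involve disjoint sets of coefficients of $f$. Hence (A2) holds whenever a certain finite jet of $f$ avoids a proper algebraic subset.

**Corollary 2.2.** *Assume (A1) and (A2), and suppose that the eigenvalues of $A$ with the largest real part are nonreal. If no periodic solution in $\mathcal R$ has a multiplier outside the closed unit disc, then each periodic input has at most one asymptotically stable periodic solution in $\mathcal R$. Otherwise (b) holds.*

In low dimensions, unstable solutions of the additive systems of [1] can be counted as well.

**Corollary 2.3.** *Consider $\dot x=f(x)+u$ under (A1) and (A2), where $n=1$, or $n=2$ and $\operatorname{div}f<0$. Suppose that (c) fails, and let $0<\theta<1$. Then the number of $\tau$-periodic solutions in $\mathcal R$ without the multiplier $1$ is bounded, uniformly in $\tau$ and in inputs with values in $\theta U$.*

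## 3 Reduction to scalar functions

Assumption (A1) is in force throughout Sections 3 and 4. Assumption (A2) is used only where indicated.

We use Krener's theorem [17]: if the Lie algebra generated by the vector fields of a control system spans the tangent space at a point, then, for every $T>0$, the set reachable from that point in time at most $T$ has nonempty interior.

**Lemma 3.1.** *(i) There are maps $R_\xi\in\mathcal P$, for $\xi$ near $0\in\mathbb R^n$, such that $R_\xi(x)$ is analytic in $(\xi,x)$, $R_\xi(0)=\xi$, and $R_0=\varphi^1$. The set $\mathcal R$ is open and connected. The points of $\overline{\mathcal R}$ can be steered to $0$ in uniformly bounded time, and the points of a compact subset of $\mathcal R$ can be reached from $0$ in uniformly bounded time.*

*(ii) Under (A2), the set $\mathcal J=\{(P(0),DP(0)):P\in\mathcal P\}$ has an interior point over every $x\in\mathcal R$. For all $x,x'\in\mathcal R$, the set $\{DP(x):P\in\mathcal P,\ P(x)=x'\}$ has nonempty interior in $GL(n)$.*

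*Proof.* (i) Choose $n$ bounded inputs on $[0,1]$ whose responses at time $1$ in the linearized system form a basis. Their small linear combinations are admissible, and the inverse function theorem gives $R_\xi$. The points $P(R_\xi(0))$ fill a neighborhood of $P(0)$. This gives openness and, by compactness, the bound on the reaching time. Connectedness is clear. To steer a point to $0$, follow $\varphi^t$ until the state $x$ is small, and then solve $R_\xi(x)=0$ for $\xi$.

(ii) Adjoin the variational equation for the Jacobian matrix to the system. At $(0,I)$, the Lie algebra of the extended system takes the values $(X(0),X'(0))$, where $X$ ranges over the original Lie algebra. These values include $(0,A)$, and $\operatorname{tr}A<0$. For $n\ge2$ they also include all pairs whose second entry has trace zero. For $n=1$ they include a pair with nonzero first entry. Thus they span the tangent space, and $\mathcal J$ has an interior point.

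Composition with a transition map acts as a local diffeomorphism sending $\mathcal J$ into itself. By (i), any point of $\mathcal R$ can be steered to any other. Both claims follow. ∎

Let $\mathcal M=\{DP(0):P\in\mathcal P,\ P(0)=0\}$. This is a semigroup of matrices.

**Lemma 3.2.** *If $\mathcal M$ is bounded, then $DP(x)$ is bounded uniformly for $P\in\mathcal P$ and $x$ in a compact subset of $\mathcal R$. If $\mathcal M$ is unbounded and (A2) holds, then some element of $\mathcal M$ has a simple real eigenvalue $\mu>1$ exceeding the moduli of all its other eigenvalues.*

*Proof.* Complete a trajectory from $x$ to $P(x)$ to a loop at $0$, using two pieces of bounded duration. The Jacobians of these pieces and their inverses are bounded. This proves the first claim.

The interior $\mathcal M^\circ$ is nonempty, and $\mathcal M\mathcal M^\circ\subset\mathcal M^\circ$. If $\mathcal M$ is unbounded, then so is $\operatorname{tr}(MX)$ for $M\in\mathcal M$, $X\in\mathcal M^\circ$. Hence some $Y\in\mathcal M^\circ$ has spectral radius greater than $1$.

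After a perturbation, $Y$ has distinct eigenvalues, and those of largest modulus are either one real eigenvalue or one conjugate pair with argument in $\pi\mathbb Q$. In the first case take $Y^2$. In the second case, a power of $Y$ lies in $\mathcal M^\circ$ and has a positive semisimple double dominant eigenvalue. A further perturbation splits it into two real ones. ∎

Until the end of Section 4.2, fix $Q\in\mathcal P$ with a fixed point $q\in\mathcal R$ such that $DQ(q)$ has a simple, strictly dominant eigenvalue $\mu>1$. Let $e$ and $\ell$ be its right and left eigenvectors, with $\ell e=1$.

**Lemma 3.3.** *(i) There are $t_j\to\infty$ and integers $m_j\to\infty$ such that $\mu^{m_j}\varphi^{t_j}$ converges to a map $\Theta$, uniformly on a complex neighborhood of $\overline{\mathcal R}$. The matrix $E=D\Theta(0)=\lim\mu^{m_j}e^{t_jA}$ is nonzero, and $\Theta:\mathcal R\to\operatorname{range}E$ is a submersion.*

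*(ii) There is an analytic curve $W:\mathbb R\to\mathcal R$ with $W(0)=q$ and $W'(0)=e$ such that $Q^k(q+\mu^{-k}v)\to W(\ell v)$ as $k\to\infty$. The convergence is uniform on a complex neighborhood of each compact set of real vectors $v$.*

This lemma is proved in the Appendix.

Choose $F_0,F_1\in\mathcal P$ with $F_0(0)=q$ and $F_1(q)=0$, and define

$$h=\ell\,D(F_0\circ R_0)(0)\,\Theta:\ \mathcal R\to\mathbb R,\qquad \gamma=R_0\circ F_1\circ W:\ \mathbb R\to\mathcal R .$$

Then $h(0)=0$ and $\gamma(0)=0$. We require

$$\lambda:=(h\circ\gamma)'(0)\ne0. \tag{3.1}$$

Under (A2), this is achieved by Lemma 3.1(ii): choose $F_0$ so that $dh(0)\neq0$, and then choose $F_1$. The function $h$ is bounded, and $dh\ne0$ everywhere on $\mathcal R$ by Lemma 3.3(i).

The *profile* of $P\in\mathcal P$ is the bounded analytic function

$$g_P=h\circ P\circ\gamma:\ \mathbb R\to\mathbb R .$$

We write $g_0=h\circ\gamma$ for the profile of the identity.

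A *word* is a finite composition of profiles and maps $y\mapsto\mu^ky+s$, with $k\in\mathbb Z$ and $s\in\mathbb R$. A function on an open interval is *attainable* if it is a $C^\infty$ limit of words on each compact subinterval. Compositions and $C^\infty_{\rm loc}$ limits of attainable functions are attainable. Similarly, $\overline{\mathcal P}$ denotes the closure of $\mathcal P$ among the maps $\mathcal R\to\mathcal R$ in the $C^\infty_{\rm loc}$ topology. It is a semigroup.

**Lemma 3.4.** *(i) If $\psi:\mathbb R\to\mathbb R$ is attainable, then $W\circ\psi\circ h$ and $\gamma\circ\psi\circ h$ belong to $\overline{\mathcal P}$.*

*(ii) All increasing affine maps are attainable. If some profile has a negative derivative somewhere, then all nonconstant affine maps are attainable.*

*(iii) Suppose that, for every $N$, some attainable function has $N$ fixed points at which $|\psi'|<1$. Then (b) holds.*

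*Proof.* (i) Put $\xi_j=\mu^{-m_j-k}s\,DF_0(0)^{-1}e$. By Taylor's formula and Lemma 3.3(i),

$$\mu^{m_j+k}\big(F_0\circ R_{\xi_j}\circ\varphi^{t_j}(x)-q\big)\to se+\mu^kD(F_0\circ R_0)(0)\,\Theta(x).$$

Lemma 3.3(ii) now gives

$$Q^{m_j+k}\circ F_0\circ R_{\xi_j}\circ\varphi^{t_j}\to W\circ(\mu^kh+s).$$

The convergence holds on complex neighborhoods, and hence with all derivatives. Composing these limits with transition maps gives $W\circ\omega\circ h\in\overline{\mathcal P}$ for every word $\omega$. Now pass to the limit in $\omega$ and compose with $R_0\circ F_1$.

(ii) For every profile $g$, we have $\mu^k\big(g(y_0+\mu^{-k}y)-g(y_0)\big)\to g'(y_0)y$. Thus the numbers $a$ for which $y\mapsto ay$ is attainable form a multiplicative semigroup containing $\mu^{\mathbb Z}$ and all values of derivatives of profiles. Since $g_0$ is bounded and nonconstant, the range of $g_0'$ is a nondegenerate interval. So the semigroup contains an interval of positive numbers. Powers of this interval, multiplied by $\mu^{\mathbb Z}$, cover $(0,\infty)$. Both claims follow.

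(iii) By (ii), the function $\psi_\varepsilon(y)=\varepsilon\psi(y/(\varepsilon\lambda))$ is attainable. Moreover, $\varepsilon^{-1}\psi_\varepsilon(g_0(\varepsilon y))\to\psi(y)$ in $C^1_{\rm loc}$ as $\varepsilon\to0$. Hence $\psi_\varepsilon\circ g_0$ has $N$ hyperbolic attracting fixed points of size $O(\varepsilon)$. The same is true of $\omega\circ g_0$ for a suitable word $\omega$. Call these fixed points $y_i$.

The map $\gamma\circ\omega\circ h$ fixes the distinct points $\gamma(y_i)$, with eigenvalues $(\omega\circ g_0)'(y_i),0,\dots,0$. These attracting fixed points persist for nearby $P\in\mathcal P$.

Finally, the input defining $P$ is a weak* limit of bang-bang inputs. The system and its variational equation are affine in $u$, so the corresponding transition maps converge to $P$ in $C^1_{\rm loc}$. The fixed points persist once more. ∎

**Lemma 3.5.** *Let $z\in\mathcal R$ be a neutral fixed point of $P\in\mathcal P$ with $\sigma>0$. Let $P_1,P_2\in\mathcal P$ satisfy $P_1(0)=z$ and $P_2(z)=0$. Suppose that $(P_1\circ\gamma)'(0)$ is not in the stable subspace of $DP(z)$, and that $d(h\circ P_2)(z)$ does not vanish on the center direction. Then, for large $k$, the profile $g$ of $P_2\circ P^k\circ P_1$ satisfies $g'(0)\ne0$ and $Sg(0)>0$.*

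The proof is given in the Appendix.

## 4 Counting stable periodic solutions

### 4.1 Arbitrarily many solutions

**Proposition 4.1.** *If a profile $g$ satisfies $g'(y_0)\ne0$ and $Sg(y_0)>0$ at some point, then (b) and (c2) hold.*

*Proof. Step 1: attainable flows.* Let $p$ be a polynomial. Suppose that attainable functions, defined on intervals exhausting $\mathbb R$, have the form $\mathrm{id}+\delta\,(p+o(1))$ in $C^\infty_{\rm loc}$, with $\delta\downarrow0$. Their iterates of order $\lfloor t/\delta\rfloor$ are Euler approximations of $\dot y=p(y)$, and they converge with all derivatives. So the time-$t$ maps of this equation are attainable on their domains for all $t>0$.

Let $\mathcal A$ be the set of polynomials whose time-$t$ maps are attainable for all real $t$. Applying the preceding observation to compositions and commutators of short-time maps shows that $\mathcal A$ is a Lie algebra. It contains $1$ and $y$ by Lemma 3.4(ii).

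For any profile $\tilde g$ and any point $\tilde y$ with $\tilde g'(\tilde y)\ne0$, the function

$$\frac{\tilde g(\tilde y+\varepsilon y)-\tilde g(\tilde y)}{\varepsilon \tilde g'(\tilde y)}=y+\varepsilon ay^2+\varepsilon^2by^3+O(\varepsilon^3) \tag{4.1}$$

is attainable. Here $2a=(\tilde g''/\tilde g')(\tilde y)$ and $6(b-a^2)=S\tilde g(\tilde y)$.

The product $g_0'g_0''$ takes both signs. Otherwise $g_0'^2$ would be monotone, so $|g_0'|$ would be bounded away from zero on a half-line, and $g_0$ would be unbounded. Thus (4.1) gives $y^2\in\mathcal A$. In particular, the maps $y\mapsto y/(1+\varepsilon ay)$ are attainable. Composing (4.1) with such a map gives

$$y+\tfrac16\varepsilon^2\,S\tilde g(\tilde y)\,y^3+O(\varepsilon^3). \tag{4.2}$$

The function $Sg_0$ is negative somewhere. Otherwise, by (1.2), $|g_0'|^{-1/2}$ would be positive and concave on a maximal interval where $g_0'\ne0$. A concave function cannot tend to $+\infty$ at a finite endpoint, so this interval would be $\mathbb R$. Then $g_0'$ would be a nonzero constant, which is impossible.

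Together with the hypothesis, (4.2) now gives $y^3\in\mathcal A$. Since $[y^2\partial_y,y^k\partial_y]=(k-2)y^{k+1}\partial_y$, the algebra $\mathcal A$ contains every polynomial. Take a polynomial with $N$ zeros at which its derivative is negative, and apply Lemma 3.4(iii) to its time-one map. This proves (b).

*Step 2: a neutral solution.* Moving $y_0$ slightly, we may assume $g''(y_0)\ne0$. Put

$$\psi(y)=\frac{g(y_0+y)-g(y_0)}{g'(y_0)},\qquad \omega(y)=\varepsilon\psi\Big(\frac{y}{\varepsilon\lambda}\Big).$$

For small $\varepsilon>0$ we have $\omega(g_0(y))=y+ay^2+by^3+\cdots$ with $a\ne0$ and $b>a^2$. The map $T=\gamma\circ\omega\circ h$ therefore has a neutral fixed point at $0$, with center manifold $\gamma$ and $\sigma>0$.

Write $T=R_0\circ T_1$, where $T_1=F_1\circ W\circ\omega\circ h\in\overline{\mathcal P}$. Choose $P_j\in\mathcal P$ converging to $T_1$. For small $y$, the implicit function theorem gives $\xi_j(y)$ such that $R_{\xi_j(y)}\circ P_j$ fixes $\gamma(y)$. Let $\mu_j(y)$ be the simple real multiplier near $1$ at this fixed point.

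These functions converge uniformly as $j\to\infty$. Since $T(\gamma(y))-\gamma(y)=O(y^2)$, their limits satisfy

$$\xi_\infty(y)=O(y^2),\qquad \mu_\infty(y)=1+2ay+O(y^2).$$

Hence $\mu_j(y_j)=1$ for some $y_j\to0$. The 3-jets of the corresponding maps at their fixed points converge to the 3-jet of $T$ at $0$. For large $j$, these fixed points are neutral with $\sigma>0$. ∎

**Proposition 4.2.** *Assume (A2). If some profile has a negative derivative somewhere, then (b) and (c1) hold.*

*Proof.* By Lemma 3.4, $\gamma\circ(-2h/\lambda)\in\overline{\mathcal P}$. This map fixes $0$ with eigenvalues $-2,0,\dots,0$. A nearby transition map gives (c1).

*Step 1: the function $y^2$ is attainable.* Approximating $\gamma\circ(\pm h)$, we obtain $P_\pm\in\mathcal P$ with $\pm g_{P_\pm}'(0)>0$. Join them by a continuous path $P_s$ in $\mathcal P$: shorten the first input to zero duration, and then lengthen the second. Put $H_s=h\circ P_s$, so that $dH_s\ne0$ everywhere. For $n=1$ the derivative $(H_s\circ\gamma)'(0)$ could not change sign, so $n\ge2$.

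Extend the system to 2-jets $(x,v,w)$ of curves. At $(0,v,w)$, the extension of a field $X$ has the value

$$\big(X(0),\ X'(0)v,\ X'(0)w+X''(0)(v,v)\big).$$

If $v\ne0$, these values span $\mathbb R^{3n}$ by (A2). To see this, take $v$ as the first basis vector. Use constant fields, trace-free linear fields, and the quadratic fields $x_1^2\partial_j$ ($j\ge2$) and $x_1^2\partial_1-2x_1x_2\partial_2$.

By Krener's theorem, the 2-jets at $y=0$ of the curves $P\circ\gamma$ have an interior point $(x_1,v_1,w_1)$ arbitrarily near the 2-jet of $\gamma$. We choose it so near that $dH_s(x_1)v_1$ has opposite signs at the ends of the path. Then $dH_s(x_1)v_1=0$ for some $s$. For this $s$, choose $w$ near $w_1$ with

$$d^2H_s(x_1)(v_1,v_1)+dH_s(x_1)w\ne0.$$

We obtain a profile $g$ with $g'(0)=0$ and $g''(0)\ne0$. Therefore

$$y^2=\lim_{\varepsilon\to0}\frac{2\,(g(\varepsilon y)-g(0))}{\varepsilon^2g''(0)}$$

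is attainable. By Lemma 3.4(ii), so is every quadratic polynomial.

*Step 2: construction of $N$ attracting fixed points.* Let $a=(a_1,\dots,a_N)$ be a tuple of points. For $i=1,\dots,N$ in turn, apply to the whole tuple the map $y\mapsto c+(y-c)^2$, where $c$ is the current position of the $i$-th point. Let $\psi_a$ be the composition of these maps, and let $\Phi(a)$ be the final tuple. Then

$$\psi_a(a_i)=\Phi_i(a),\qquad \psi_a'(a_i)=0 .$$

As a polynomial map of $\mathbb R^N$, the $i$-th step has Jacobian determinant $\prod_{j\ne i}2(a_j-a_i)\not\equiv0$. Hence $\det D\Phi\not\equiv0$. So $\Phi$ is a diffeomorphism on some closed cube $J$ whose points have distinct coordinates.

Take an interval $I$ with $J\cup\Phi(J)\subset I^N$. Let $C:I\to I$ be affinely conjugate to the Chebyshev map $2y^2-1$ of $[-1,1]$. The intervals of monotonicity of $C^k$ cover $I$, each is mapped onto $I$, and their lengths tend uniformly to zero. For large $k$, we can thus choose inverse branches $\chi_1,\dots,\chi_N$ of $C^k$ with $\prod_i\chi_i(I)\subset\Phi(J)$.

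By Brouwer's theorem, the map $a\mapsto\Phi^{-1}(\chi_1(a_1),\dots,\chi_N(a_N))$ has a fixed point $a\in J$. The attainable function $C^k\circ\psi_a$ then fixes each $a_i$, with derivative zero. Lemma 3.4(iii) gives (b). ∎

### 4.2 A uniform bound

**Proposition 4.3.** *Assume (A2). Suppose that every profile satisfies $g'\ge0$, and $Sg\le0$ wherever $g'>0$. Then:*

*(i) the basin property stated at the end of Theorem 2.1 holds;*

*(ii) for every periodic solution in $\mathcal R$, the largest modulus of the multipliers is a multiplier;*

*(iii) no neutral periodic solution in $\mathcal R$ has $\sigma>0$.*

*Proof.* Let $\mathcal H=\{h\circ P:P\in\mathcal P\}$. This family is invariant under composition on the right with transition maps, and its members have no critical points. For $x\in\mathcal R$, define the closed convex cone

$$\mathcal K_x=\{v:\ dH(x)v\ge0\ \text{ for all }H\in\mathcal H\}.$$

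Then $DP(x)\mathcal K_x\subset\mathcal K_{P(x)}$. Since the profiles are nondecreasing, all curves $P\circ\gamma$ are tangent to these cones. Fix $x_0\in\mathcal R$.

*Step 1: the cones are uniformly wide near $x_0$.* Choose $P_*$ such that $(P_*(0),DP_*(0))$ is an interior point of $\mathcal J$ over $x_0$. Put $v_0=(P_*\circ R_0\circ\gamma)'(0)$. The curves $P\circ R_0\circ\gamma$ realize, at $y=0$, every pair of a point and a tangent vector near $(x_0,v_0)$. Since $dH\ne0$, there are a ball $V\subset\mathcal R$ about $x_0$ and $\kappa>0$ such that

$$dH(x)v>0\qquad\text{for all }H\in\mathcal H,\ x\in V,\ \|v-v_0\|<\kappa. \tag{4.3}$$

*Step 2: the cones are uniformly pointed near $x_0$.* By Lemma 3.1(ii), the set $\{dH(x_0):H\in\mathcal H\}$ has nonempty interior. Choose $H_*,H_1,\dots,H_n\in\mathcal H$ such that the $dH_i(x_0)$ form a basis and $dH_*(x_0)$ has positive coordinates in it. These properties persist near $x_0$. After shrinking $V$, we obtain $c>0$ with

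$$dH_*(x)v\ge c\|v\|\qquad\text{for all }x\in V,\ v\in\mathcal K_x. \tag{4.4}$$

Each $\mathcal K_x$ is thus closed, convex and pointed, and has nonempty interior. A matrix preserving such a cone has its spectral radius as an eigenvalue [18]. This proves (ii). Statement (iii) follows from Lemma 3.5, because Lemma 3.1(ii) provides the required $P_1$ and $P_2$.

*Step 3: one side of a fixed curve length is flattened.* For $z$ near $x_0$, let $\gamma_z=P_*\circ R_\xi\circ\gamma$, where $P_*(\xi)=z$. Then $\gamma_z(0)=z$. Choose $\delta>0$ and a ball $V'$ about $x_0$, with closure in $V$, so small that for all $z\in V'$:

- $\gamma_z(y)\in V$ and $\|\gamma_z'(y)-v_0\|<\kappa/4$ for $|y|\le\delta$;
- the balls $\Omega_z^\pm$ with centers $z\pm\delta v_0/2$ and radius $\kappa\delta/8$ lie in $V$.

None of these choices depends on an input or a period.

Let $z\in V'$ be an asymptotically stable fixed point of some $P\in\mathcal P$. The functions $G_k=H_*\circ P^k\circ\gamma_z$ are profiles, and $G_k'>0$ on $[-\delta,\delta]$ by (4.3). By (1.2), $(G_k')^{-1/2}$ is convex there. Consequently, for each $y\in[-\delta,\delta]$, the inequality $G_k'\le G_k'(y)$ holds on at least one of the intervals $[-\delta,y]$ and $[y,\delta]$.

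By asymptotic stability, $G_k\to H_*(z)$ uniformly on some interval $[-\eta,\eta]$ with $0<\eta<\delta$. The mean value theorem gives $y_k\in(0,\eta)$ with $G_k'(y_k)\to0$. It follows that, along a subsequence and for one fixed sign,

$$G_k(\pm\delta)-G_k(0)\to0. \tag{4.5}$$

We treat the plus sign. The other case is symmetric.

*Step 4: the ball $\Omega_z^+$ lies in the basin of $z$.* Let $x\in\Omega^+_z$. Both $x-z$ and $\gamma_z(\delta)-x$ have the form $\delta v/2$ with $\|v-v_0\|<\kappa$. By (4.3), $H_*\circ P^k$ increases along the segment from $z$ to $x$, and along the segment from $x$ to $\gamma_z(\delta)$. Thus

$$0\le H_*(P^k(x))-H_*(z)\le G_k(\delta)-G_k(0).$$

The image of the segment $[z,x]$ under $P^k$ starts at $z$ and is tangent to the cones. By (4.4), as long as it stays in $V$, its length is at most $(G_k(\delta)-G_k(0))/c$. For large $k$ in the subsequence (4.5), it therefore cannot leave $V$, and its length tends to zero. Hence $P^k(x)$ enters the local basin of $z$.

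Covering a compact set by finitely many balls $V'$ proves (i). ∎

### 4.3 Proofs of the results of Section 2

*Proof of Theorem 2.1.* Clearly (b) implies (a).

Suppose first that $\mathcal M$ is bounded. By Lemma 3.2, the transition maps are uniformly Lipschitz near each point of $\mathcal R$. The basin of an asymptotically stable fixed point in $\mathcal R$ is then open and closed in $\mathcal R$, so it contains $\mathcal R$. Thus (a) fails and the basin property holds.

In this case, every fixed point $z\in\mathcal R$ is Lyapunov stable, and the matrices $DP^k(z)$ are bounded. This excludes (c1). It also excludes (c2), because $\sigma>0$ implies $a\ne0$ or $b>0$, and either condition makes $z$ unstable on its center manifold.

Now suppose that $\mathcal M$ is unbounded. Lemma 3.2 provides $Q$, so the profiles are defined. If Proposition 4.1 or 4.2 applies, then (a), (b) and (c) all hold. Otherwise Proposition 4.3 applies. Then (c) fails and the basin property holds. Distinct basins are disjoint and $\mathcal R$ has finite volume, so (a) and (b) fail too. ∎

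*Proof of Corollary 2.2.* By Lemma 3.2, $\mathcal M$ is bounded exactly when no periodic solution in $\mathcal R$ has a multiplier outside the closed unit disc. That case was treated above. If $\mathcal M$ is unbounded, then conclusion (ii) of Proposition 4.3 fails for $P=\varphi^t$ at $z=0$, with $t>0$ small. So Proposition 4.1 or 4.2 applies. ∎

*Proof of Corollary 2.3.* Fix $\theta'\in(\theta,1)$. Let $x(t)$, $0\le t\le1$, be a trajectory in $\overline{\mathcal R}$ with input in $\theta'U$. For all vectors $d,d'$ smaller than a fixed constant, $x(t)+(1-t)d+td'$ is an admissible trajectory. Choosing $d$ with $x(0)+d\in\mathcal R$ shows that a ball of fixed radius about $x(1)$ lies in $\mathcal R$.

Hence all periodic solutions in $\overline{\mathcal R}$ with such inputs stay in one compact set $K\subset\mathcal R$. The homotopy $su$, $0\le s\le1$, then shows that $\deg(\mathrm{id}-P,\mathcal R,0)=1$.

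Add a small constant vector to the input on a short final time interval. Nondegenerate fixed points persist. By Sard's theorem, the vector can be chosen so that all fixed points are nondegenerate.

At each fixed point, at most one multiplier has modulus at least $1$. If $\mathcal M$ is bounded, all indices equal $+1$, so there is one fixed point. Otherwise Proposition 4.3(ii) shows that the fixed points of index $+1$ are exponentially stable. If there are $N$ of them, the total number is $2N-1$, and $N$ is bounded by Theorem 2.1. ∎

## 5 A controlled chemical reaction model

Consider a stirred tank with one first-order exothermic reaction and equal dilution rates for mass and heat, as in the case study of [1]. With the standard exponential approximation of the Arrhenius law, the dimensionless equations are

$$\dot x_1=u_1-x_1-\mathrm{Da}\,x_1e^{x_2},\qquad \dot x_2=u_2-x_2+\mathrm{Da}\,x_1e^{x_2},\qquad x_1>0. \tag{5.1}$$

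Here $x_1$ is the concentration, $x_2$ is the temperature, and $\mathrm{Da}>0$ is the Damköhler number. The inlet concentration $u_1$ is scaled so that it equals the adiabatic temperature rise, and $u_2$ is the inlet temperature. The constraints are

$$0<\beta_-\le u_1\le\beta,\qquad \theta_-\le u_2\le\theta_+ .$$

With constant inputs there are at most three steady states, and more than one only if $u_1>4$; see [19]. For $u_1=\beta>4$, three steady states exist when $u_2$ lies in a hysteresis interval $(\theta_1,\theta_2)$.

**Theorem 5.1.** *(i) If $\beta\le4$, then (5.1) has exactly one $\tau$-periodic solution for every $\tau$ and every admissible input.*

*(ii) If $\beta\le9/2$, then it has at most three.*

*(iii) Let $\beta>9/2$, $\theta_-<\theta_1$ and $\theta_2<\theta_+$. Then, for every $N$, there are $\tau>0$ and an input with at least $N$ exponentially stable $\tau$-periodic solutions. One can take $u_1\equiv\beta$, and $u_2$ piecewise constant with values $\theta_\pm$.*

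*Proof.* Write $y=x_1$, $w=x_1+x_2$ and $\zeta=\int_1^ye^ss^{-1}\,ds\in\mathbb R$. The system becomes

$$\dot\zeta=\Lambda_{u_1}(\zeta)-\mathrm{Da}\,e^w,\qquad \dot w=u_1+u_2-w,\qquad \Lambda_b=\frac{(b-y)e^y}{y}. \tag{5.2}$$

With primes denoting derivatives in $\zeta$,

$$\Lambda_b'=b-y-\frac by,\qquad \Lambda_b'''=e^{-2y}\Big(y^2-y-b-\frac by\Big). \tag{5.3}$$

The equation for $w$ has exactly one $\tau$-periodic solution. Substitute it into the first equation, and let $p$ be the resulting scalar period map. This map sends a large interval into itself, so it has a fixed point.

(i) For $b\le4$, the function $\Lambda_b$ is strictly decreasing. The distance between two solutions therefore decreases strictly, and the fixed point is unique.

(ii) Put $\nu=11e^{-6}$. We claim that, for $0\le b\le9/2$,

$$\Lambda_b'''+\nu\Lambda_b'\le0, \tag{5.4}$$

with equality at no more than one point. The left side is affine in $b$, so it suffices to check the two endpoints.

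For $b=0$, it equals $y\,[(y-1)e^{-2y}-\nu]$. This is negative because $(y-1)e^{-2y}\le e^{-3}/2$ and $e^3<22$. For $b=9/2$, it equals

$$\frac{y-3}{y}\Big[e^{-2y}\big(y^2+2y+\tfrac32\big)-\nu\big(y-\tfrac32\big)\Big].$$

The bracket is strictly decreasing and vanishes at $y=3$. This proves (5.4).

Let $L=2\pi/\sqrt\nu$. Integration by parts gives

$$\nu\big(\Lambda_b(\zeta+L)-\Lambda_b(\zeta)\big)=\int_0^L(\Lambda_b'''+\nu\Lambda_b')(\zeta+s)\,\big(1-\cos\sqrt\nu s\big)\,ds<0.$$

The set where $\Lambda_b'>0$ is an interval or is empty, and by this inequality it is shorter than $L$. Hence $\Lambda_b(\tilde\zeta)<\Lambda_b(\zeta)$ whenever $\tilde\zeta-\zeta\ge L$. If the distance between two periodic solutions had a maximum of at least $L$, it would be strictly decreasing near the time of that maximum. So any two fixed points of $p$ are less than $L$ apart.

Let $p_t$ be the solution map at time $t$. The variational equations give

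$$Sp+\frac\nu2\,(p'^2-1)=\int_0^\tau(\Lambda_{u_1(t)}'''+\nu\Lambda_{u_1(t)}')(p_t)\,p_t'^2\,dt\le0. \tag{5.5}$$

Suppose that $p$ has four fixed points. On the invariant interval between the extreme ones, use the coordinate $\tan(\sqrt\nu(\zeta-\zeta_0)/2)$, where $\zeta_0$ is the midpoint. This coordinate has Schwarzian derivative $\nu/2$. By (1.2) and (5.5), the conjugated map $\tilde p$ satisfies $S\tilde p\le0$.

By Rolle's theorem, the convex function $(\tilde p')^{-1/2}$ equals $1$ at three points, and hence on the interval between them. That interval contains a fixed point, so $p$ is the identity there. By analyticity, $p$ is the identity everywhere. This contradicts the distance bound.

(iii) Fix $u_1\equiv\beta$ and regard $u_2$ as the only input. The zeros $y_1<y_2$ of $\Lambda_\beta'$ solve $y^2-\beta y+\beta=0$. They satisfy $1<y_1<2$ and $3<y_2<\beta$. The steady states form the curve $\Lambda_\beta=\mathrm{Da}\,e^{\beta+u_2}$, whose folds $y_1,y_2$ correspond to $u_2=\theta_1,\theta_2$.

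Take a reference input $\theta_0\in(\theta_-,\theta_1)$. It has a unique steady state, with $y\in(y_2,\beta)$, which we take as the origin. By (5.2), this state is globally attracting, and its reachable set is bounded.

At any steady state, the Jacobian of (5.2) is upper triangular, with eigenvalues $\Lambda_\beta'$ and $-1$ and a nonzero off-diagonal entry. The linearization is therefore controllable. At the origin, $\Lambda_\beta'<0$ and $\Lambda_\beta'+1=(\beta-y)(1-1/y)>0$. Thus (A1) holds, and the leading eigendirection is the $\zeta$-axis.

By local controllability, nearby steady states with $\theta_-<u_2<\theta_+$ can be steered to one another. Following the curve of steady states, we see that $\mathcal R$ contains the fold $z$ with $y=y_2$, and a steady state $q$ with $y_1<y<y_2$. Let $Q$ be the time-one map for the constant input corresponding to $q$. Its dominant eigenvalue at $q$ exceeds $1$, and the eigenvector is along the $\zeta$-axis.

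The triangular system (5.2) does not satisfy (A2), but this assumption is not needed here. Every transition Jacobian preserves the direction of the $\zeta$-axis, and $E$ is a nonzero multiple of a projection onto this axis. Hence (3.1) holds for any $F_0,F_1$. The axis is also the center direction at $z$, so the transversality conditions of Lemma 3.5 hold for any $P_1,P_2$.

Finally, the line $w=\beta+\theta_2$ is a center manifold at $z$. By Remark 2.1 and (5.3),

$$\sigma=\frac\tau6\,\Lambda_\beta'''\big|_{y=y_2}=\frac\tau6\,e^{-2y_2}\,\frac{y_2^2\,(y_2-3)}{y_2-1}>0 .$$

Lemma 3.5 and Proposition 4.1, neither of which uses (A2), give the assertion. ∎

## 6 Conclusions and future work

Under (A1) and (A2), Theorem 2.1 decides whether periodic inputs can create unboundedly many stable regimes on compact parts of the reachable set. A single periodic solution of type (c1) or (c2) forces this to happen. If there is no such solution, the stable regimes have basins of uniform size, and finitely many runs of simple iteration find them all. For the reactor (5.1), the classical multiplicity threshold $4$ is followed by a second threshold, $9/2$. Above it, switching the inlet temperature across the hysteresis interval can produce any number of stable regimes.

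Several questions remain open. The proofs give no estimate of the period or the number of switchings needed for $N$ stable solutions. Excluding (c) requires information on all periodic solutions, such as the inequality (5.4), and we have no general finite test for it. Solutions outside $\mathcal R$ are not counted in Theorem 2.1, and unstable solutions are counted only in Corollary 2.3 and Theorem 5.1. It would also be useful to treat systems that are multistable for every constant input, which (A1) excludes.

## Appendix

*Proof of Lemma 3.3.* (i) Let $-\alpha$ be the largest real part of the eigenvalues of $A$. For $t\ge0$, the norm $\|e^{tA}\|$ is comparable to $(1+t)^de^{-\alpha t}$ for some integer $d\ge0$. Hence

$$\|e^{(t-s)A}\|\le c\,e^{\alpha s}\|e^{tA}\|\qquad(0\le s\le t).$$

By (A1), the flow is defined for all $s\ge0$ on a complex neighborhood of $\overline{\mathcal R}$, and $\|\varphi^s(x)\|\le c\,e^{-3\alpha s/4}$ there. Write $f(x)=Ax+f_2(x)$, where $f_2(x)=O(\|x\|^2)$.

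Choose $t_j$ and $m_j$ with $\|e^{t_jA}\|=\mu^{-m_j}$. After passing to a subsequence, $\mu^{m_j}e^{t_jA}\to E$ with $\|E\|=1$. Variation of constants and dominated convergence give, uniformly in $x$,

$$\mu^{m_j}\varphi^{t_j}(x)\to\Theta(x)=Ex+\int_0^\infty Ee^{-sA}f_2(\varphi^s(x))\,ds.$$

Thus $\Theta$ takes values in $\operatorname{range}E$ and is a submersion near $0$. Passing to the limit in $\varphi^{t_j}\circ\varphi^t=\varphi^t\circ\varphi^{t_j}$ gives $\Theta\circ\varphi^t=e^{tA}\Theta$. Since $\varphi^t(x)\to0$, the rank of $D\Theta$ is the same at every $x\in\mathcal R$.

(ii) Translate $q$ to the origin and put $M=DQ(q)$. Choose a norm on $\mathbb C^n$ with $\|M\|=\mu$, and let $T_k(v)=Q^k(\mu^{-k}v)$. Near $0$ we have $\|Q(x)\|\le\mu\|x\|(1+c\|x\|)$. By induction, for $v$ in a small complex ball,

$$\|Q^j(\mu^{-k}v)\|\le2\mu^{j-k}\|v\|\qquad(0\le j\le k).$$

The maps $T_k$ are therefore uniformly bounded on this ball, and uniformly Lipschitz on a smaller one. Summing the quadratic remainders along the orbit gives

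$$\mu^kQ^i(\mu^{-k-i}v)=(M/\mu)^iv+O(\mu^{-k}),$$

uniformly in $i$. Consequently,

$$T_{k+i}(v)=T_k\big((M/\mu)^iv\big)+O(\mu^{-k}).$$

For $v=ye$, this shows that $T_k(ye)$ converges to an analytic curve $W(y)$ with $W'(0)=e$. Since $(M/\mu)^iv\to(\ell v)e$, it also shows that $T_k(v)\to W(\ell v)$ for all small $v$.

The identity $T_{k+i}(v)=Q^i(T_k(\mu^{-i}v))$ extends the convergence to a complex neighborhood of any real compact set. It also gives $W(y)=Q^i(W(\mu^{-i}y))$, so $W(\mathbb R)\subset\mathcal R$. ∎

*Proof of Lemma 3.5.* Use the Poincaré–Dulac normal form of $P$ at $z$ through order three. Let $y$ be the center coordinate, and let $w$ denote the stable coordinates. All stable multipliers have modulus less than $1$. Hence monomials involving $w$ are nonresonant in the $y$-component, and pure powers of $y$ are nonresonant in the $w$-components. Modulo terms of degree four,

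$$P(y,w)=(\psi(y),\,w_1(y,w)),\qquad w_1(y,0)=0,\qquad S\psi(0)=6\sigma .$$

In the algebra of 3-jets of functions, composition with $P$ preserves the ideal generated by $w$. Its eigenvalues on this ideal are nonempty products of stable multipliers, so its spectral radius there is less than $1$.

Put $H=h\circ P_2$. It follows that the 3-jet of $H\circ P^k$ differs from that of $H(\psi^k(y),0)$ by an exponentially small error. The 3-jet of $\psi^k$ grows at most polynomially in $k$, and $(\psi^k)'(0)=1$.

Let $Y$ be the $y$-coordinate of the curve $P_1\circ\gamma$. By hypothesis, $Y'(0)\ne0$ and $\partial_yH(0,0)\ne0$. For $g=H\circ P^k\circ P_1\circ\gamma$, formula (1.2) now gives

$$g'(0)\to\partial_yH(0,0)\,Y'(0)\ne0,\qquad Sg(0)=6k\sigma\,Y'(0)^2+O(1)\to+\infty .\qquad∎$$
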